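# Fine-tuning Exact Pre-trained Diffusion Models with Any Sub-Gaussian Latent: Polynomial Time at Fixed Rank, Noise Level and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot diffusion models freeze a pre-trained latent score and fine-tune a linear encoder and decoder. Known optimization guarantees for this model need a Gaussian latent, or a two-mode latent and a warm start. For low-rank shifts, we remove both restrictions. Suppose that the latent is sub-Gaussian, that the pre-trained model gives exact samples, scores and score derivatives, and that the orthonormal source and target decoders differ by a matrix of rank $r$. For fixed $r$, early stopping time $\delta$ and accuracy $\epsilon$, we find a rank-$r$ update with score matching loss at most $\epsilon$, using time and samples polynomial in the dimension $D$. No separation, log-concavity or identifiability is assumed.

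The algorithm has two stages. The first solves a convex lift in $O(\log D)$ multiplicative gradient steps. On its own, it learns the target at time $\delta$ at cost $D^{O((r+\log(1/\epsilon))/\delta)}$, and for small $\delta,\epsilon$ this exponent is optimal among statistical query algorithms. The second stage extracts a decoder by a cancellation argument. It needs a much more accurate first stage, and hence a larger exponent. Without a pre-trained model, the same class requires exponentially many samples in the latent dimension.

## 1 Introduction

A large diffusion model can be adapted to a new concept in far fewer steps than it took to pretrain (Ruiz et al., 2023), often through a low-rank change of its weights (Hu et al., 2022). In the model of Yang et al. (2024), source and target data are two linear embeddings of one latent distribution. The latent score is frozen and only the embedding is trained.

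Our starting point is the paper *Evaluating the Role of Great Pre-trained Diffusion Models in Few-shot Phase: Warm-up and Acceleration*, cited as [WA]. It argues that a great (exact) pre-trained model makes this optimization easy. It proves local linear convergence for a two-mode Gaussian mixture in the plane, and leaves general mixtures, bounded latents and unions of subspaces open.

A local Hessian bound cannot settle these cases. The latent may have symmetries, and even a rank-one shift can leave the pre-trained weights at a stationary point with positive loss. We therefore ask:

*Does a great pre-trained model make fine-tuning efficient, however complicated the latent is?*

For low-rank shifts and sub-Gaussian latents, the answer is yes. Write

$$k_*=\frac{r+\log(1/\epsilon)}{\delta}.$$

Under Assumptions 3.1–3.3, we prove the following.

- **Polynomial-time fine-tuning (Theorem 6.7).** For fixed $r,\delta,\epsilon$, a rank-$r$ update of the decoder with loss at most $\epsilon$ can be found with $\mathrm{poly}(D)$ time and samples. The shift may rotate by any angle, and the bound is the same for all latents.
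- **A convex landscape with the optimal exponent (Theorems 5.2 and 6.2).** If the output may be a reweighting of the pre-trained model, then $O(k_*\epsilon^{-2}\log D)$ steps on a convex objective suffice, at total cost $(k_*D)^{O(k_*)}$. For small $\delta,\epsilon$ and large $D$, statistical query algorithms need cost $D^{\Omega(k_*)}$.
- **The need for pretraining (Proposition 4.1).** Without the model, constant accuracy at small $\delta$ needs $2^{\Omega(d)}$ samples in latent dimension $d$.

The main new ingredient is structural. The directions moved by the true shift may be impossible to find. We show that some equally good shift acts inside a subspace of dimension independent of $D$, computed by a few rounds of PCA.

## 2 Related Work

**Guarantees for Few-shot Diffusion Models.** Yang et al. (2024) bound the estimation error and solve the Gaussian latent in closed form. Cheng et al. (2025), Xie et al. (2026) and Yang and Madrid Padilla (2026) give statistical guarantees for transferring scores. Yu and Yu (2026) quantify the error of a frozen subspace. Moitra et al. (2026a,b) also work with an exact score oracle for a general base law. They sample from tilts by a known reward, including low-rank ones, whereas our shift is unknown. We know of no earlier polynomial-time guarantee for learning the shift with a general latent.

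**Low-rank Fine-tuning.** The closest algorithmic result is by Dayi and Chen (2024). They analyze SGD for rank-one perturbations of two-layer networks with Gaussian inputs. Their perturbation is partly random and orthogonal to the pre-trained features, and their sample size is linear in the dimension. They ask for general algorithms and worst-case lower bounds. We provide both in the diffusion setting.

**Borrowed Techniques.** The first stage combines:

- density-ratio guidance (Ouyang et al., 2024);
- squared-polynomial densities (Gallant and Nychka, 1987; Marteau-Ferey et al., 2020);
- higher-order Tweedie formulas (Meng et al., 2021);
- polynomial approximation after smoothing, in the spirit of Chandrasekaran et al. (2024);
- robustness of maximum likelihood on convex models (Baraud and Birgé, 2018);
- the optimizer of Lin et al. (2021).

Dimension reduction by gradient covariances appears in Diakonikolas et al. (2021) and Zahm et al. (2022). Our second stage has a discrete analogue in finding graph isomorphisms that move few vertices (Schweitzer, 2011). Its exact linear algebra is classical and related to Witt cancellation (see Brady and Watt, 2002). The lower bound follows Diakonikolas et al. (2017) and Feldman et al. (2017), with lattice instances as in Bruna et al. (2021).

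## 3 Preliminaries

We use the forward process $x_t=x_0+B_t$, where $B$ is a Brownian motion. It is the variance preserving process after rescaling space and time. Throughout, $D\ge2$, $r\ge1$, $\delta\in(0,1]$, $\epsilon\in(0,1/2]$ and $t_0=\delta/4$.

### 3.1 The Fine-tuning Problem

**Assumption 3.1 (Low-rank shift).** Source and target data are $A_sz$ and $A_{ta}z$. The matrices $A_s,A_{ta}\in\mathbb R^{D\times d}$ have orthonormal columns, and $\operatorname{rank}(A_{ta}-A_s)\le r$.

**Assumption 3.2 (Sub-Gaussian latent).** For all $\theta\in\mathbb R^d$, $\mathbb Ee^{\langle\theta,z\rangle}\le2e^{\|\theta\|^2/2}$.

After rescaling the data and $\delta$, this covers finite Gaussian mixtures, bounded latents, and mixtures of these on different subspaces. It allows exponentially many modes, such as all of $\{\pm1\}^d$.

Let $q_t^V$ be the law of $Vz+B_t$. Write $q_t=q_t^{A_s}$ for the source and $p_t$ for the target. If $V$ has orthonormal columns, the score of $q_t^V$ is

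$$s_V(x,t)=\frac{Vf(V^\top x,t)-x}{t},$$

where $f$ is the frozen latent denoiser (Chen et al., 2023). The few-shot objective is

$$\mathcal L^{\rm few}_{\rm SM}(V)=\int_\delta^\infty\mathbb E_{x\sim p_t}\|\nabla\log p_t(x)-s_V(x,t)\|^2\,dt .$$

**Assumption 3.3 (Great pre-trained model).** The learner knows $A_s$. At unit cost, it can draw $z$, evaluate a partial derivative of $\log q_t$ in $x$, or evaluate $\log q_t(x')-\log q_t(x)$, which is a line integral of the score.

This is the nonparametric form of the condition $\hat\mu=\mu^*$ in [WA]. We count operations in exact real arithmetic, including elementary functions, random draws and eigendecompositions.

**Fact 3.4.** Under Assumption 3.1, $A_{ta}=UA_s$ for a product $U$ of at most $r$ reflections. Every orthogonal $U$ with $\operatorname{rank}(U-I)\le r$ is such a product, with normals in $\operatorname{range}(U-I)$.

To see this, take an orthonormal basis $(e_i)$ that begins with a basis of $\ker(A_{ta}-A_s)$. Successively reflect the current image of $A_se_i$ onto $A_{ta}e_i$. Each normal is orthogonal to the vectors already matched. The second claim is the case $A_s=I$.

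**Notations.** $P_W$ is the orthogonal projection onto $W$, and $\|\cdot\|$ is the Euclidean or operator norm. The standard Gaussian law is $\gamma$, and $\Pi_k$ projects $L^2(\gamma)$ onto polynomials of degree at most $k$. The letters $c,C$ denote positive absolute constants.

## 4 Why Pretraining and a New Algorithm Are Needed

Our class of latents cannot be learned efficiently from scratch.

**Proposition 4.1.** *Let $D=d$, $A_{ta}=I$ and $\delta\le1/700$. For every estimator of $p_\delta$ that uses only $n<2^{d-2}$ target samples, some latent satisfying Assumption 3.2 makes its expected total variation error at least $0.15$.*

With a great pre-trained model, gradient descent on the original objective can still fail.

**Example 4.2.** Let $z$ have bounded independent coordinates, with $z_2,\dots,z_d$ symmetric and $z_1$ asymmetric. Let $R_i$ flip coordinate $i$, and take the rank-one shift $A_{ta}=A_sR_1$. The loss is invariant under

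$$V\mapsto(2A_sA_s^\top-I)V,\qquad V\mapsto(I-2A_se_ie_i^\top A_s^\top)VR_i\quad(i\ge2).$$

These maps fix $A_s$, and no nonzero tangent vector at $A_s$ is fixed by all of them. So the Riemannian gradient at $A_s$ is zero, although the loss is positive.

## 5 The Cost That Great Pretraining Cannot Remove

A statistical query (SQ) algorithm submits functions $\phi:\mathbb R^D\to[-1,1]$ and receives $\mathbb E_{p_0}\phi$ up to an adversarial error, called the tolerance. An average of $n$ samples corresponds to tolerance about $n^{-1/2}$.

**Lemma 5.1.** *Let $\delta,\epsilon\le c$. For some $m\le r$ and $k\ge ck_*$, there is a bounded probability density $h$ relative to $\gamma$ on $\mathbb R^m$ such that:*

1. *$h\gamma$ satisfies Assumption 3.2;*
2. *$\Pi_k(h-1)=0$;*
3. *$\mathrm{TV}\big((h\gamma)*\mathcal N(0,\delta I),\ \gamma*\mathcal N(0,\delta I)\big)\ge3\epsilon$.*

**Theorem 5.2.** *Fix $r$ and $\delta,\epsilon\le c$. For all large $D=d$, there is a latent satisfying Assumption 3.2 with the following property. Suppose an SQ algorithm knows this latent and $A_s=I$. Suppose that, for every target satisfying Assumption 3.1, it outputs a law within total variation $\epsilon$ of $p_\delta$ with probability at least $2/3$. Then it needs more than $\exp(D^{1/3})$ queries or tolerance below $D^{-ck_*}$.*

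The proofs for Sections 4 and 5 are in Appendix A.

## 6 Great Pretraining: Convexification and Cancellation

### 6.1 A Convex Few-shot Phase

Let $x_0\sim q_0$ and $\xi=B_{t_0}/\sqrt{t_0}$. Put $v=(A_{ta}-A_s)A_s^\top x_0/\sqrt{t_0}$ and

$$\psi(x_0,\xi)=\exp\big(\langle v,\xi\rangle/2-\|v\|^2/4\big).$$

Weighting by $\psi^2$ shifts the mean of $\xi$ to $v$. It therefore turns $q_t$ into $q_t^{A_{ta}}$ for all $t\ge t_0$. The formula for this weight does not involve the latent distribution.

Let $b(x_0,\xi)\in\mathbb R^N$ list all products of a monomial in $x_0$ and an orthonormal Hermite polynomial in $\xi$, each of degree at most $k$. Then $N\le(D+1)^{2k}$.

**Lemma 6.1 (Polynomial weight).** *Assume Assumption 3.2, $\operatorname{rank}(A_{ta}-A_s)\le r$ and $\|A_{ta}-A_s\|\le2$. Let $0<\beta\le1/2$ and $k=\lceil512(r+2\log(4/\beta))/\delta\rceil$. Some $a\in\mathbb R^N$ with $\|a\|\le(eD)^k$ satisfies $\|a^\top b-\psi\|_{L^2}\le\beta$.*

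Set $\lambda=\beta(eD)^{-2k}$. Using draws from the pre-trained model, estimate $\mathbb E[bb^\top]$ to operator error $\lambda$. Add $2\lambda I$ and call the result $\Sigma$. For $t\ge t_0$ and $M$ in $\mathcal D=\{M\succeq0:\operatorname{tr}M=1\}$, define

$$\Phi_t(x)=\Sigma^{-1/2}\,\mathbb E[bb^\top+\lambda I\mid x_t=x]\,\Sigma^{-1/2},\qquad p_t^M=\langle M,\Phi_t\rangle\,q_t .$$

The density $p^M_t$ is positive, has mass at most one, and follows the forward process after time $t_0$. Its score is the frozen score plus $\nabla\log\langle M,\Phi_t\rangle$. The matrix $\Phi_t$ is computed from derivatives of the frozen score.

Add noise to the target samples to obtain $y_1,\dots,y_n\sim p_{t_0}$. Minimize the convex function

$$\mathcal J(M)=-\frac1n\sum_i\log\langle M,\Phi_{t_0}(y_i)\rangle$$

by the multiplicative gradient steps

$$M_1=I/N,\qquad M_{j+1}\propto\exp\big(\log M_j+\log(-\nabla\mathcal J(M_j))\big),\tag{1}$$

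normalized to trace one. Let $\hat M$ be the average of the first $K$ iterates, and let $\hat p_t=p_t^{\hat M}$.

**Theorem 6.2 (Convex stage).** *Assume the hypotheses of Lemma 6.1 and Assumption 3.3. Let the target be any law with $\mathrm{TV}(p_{t_0},q_{t_0}^{A_{ta}})\le\epsilon_{\rm pre}$. Take $\beta=c\epsilon^2$, $n=\lceil CN^2/\beta^2\rceil$ and $K=\lceil\beta^{-1}\log N\rceil$. With probability at least $0.98$,*

$$\|\hat p_t-p_t\|_1\le\epsilon+C\sqrt{\epsilon_{\rm pre}}\qquad\text{for all }t\ge t_0.$$

*Here $K=O(k_*\epsilon^{-2}\log D)$. The sample size, the running time and the cost of evaluating the new score are $(k_*D)^{O(k_*)}$.*

Under Assumption 3.1, $\epsilon_{\rm pre}=0$. Normalizing $\hat p_t$ preserves its score and gives the same bound in total variation. Appendix B proves the theorem. It also gives an SQ version with $(k_*D)^{O(k_*)}$ queries of tolerance $(k_*D)^{-O(k_*)}$, which matches Theorem 5.2.

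### 6.2 Extracting a Low-rank Decoder

We now work under Assumptions 3.1–3.3, with $U$ from Fact 3.4. Set

$$\tau_{r+1}=\frac{c\,\delta\epsilon^2}{r},\qquad\tau_j=\tau_{j+1}^6\quad(0\le j\le r),\qquad\eta=\exp\Big(-\big(r/(\delta\epsilon)\big)^{C6^r}\Big).\tag{2}$$

The input is any positive density $\hat p_{t_0}$ of mass at most one with $\|\hat p_{t_0}-p_{t_0}\|_1\le\eta$. Write its forward evolution as $\hat p_t=\ell_tq_t$. We assume that $\ell_t$ and $\nabla\ell_t$ can be evaluated.

Let $H_t=\log q_t$ and $G_t=\log(1+\ell_t)$. Let $\bar{\mathbb E}$ average over $t\sim\mathrm{Unif}[\delta/2,\delta]$ and $x\sim q_t$. Define

$$\Gamma_0=\bar{\mathbb E}[\nabla G_t\nabla G_t^\top],\qquad\Gamma_{j+1}=\bar{\mathbb E}[\nabla^2H_t\,P_{W_j}\nabla^2H_t].$$

Start from $W_{-1}=\{0\}$. For $j=0,\dots,r+1$, estimate $\Gamma_j$ by a fresh sample average with nuclear-norm error at most $\eta$. Let $W_j$ be spanned by $W_{j-1}$ and the eigenvectors of this estimate with eigenvalue above $\eta$. Then

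$$u^\top\Gamma_ju\le2\eta\quad\text{for every unit }u\perp W_j.\tag{3}$$

So $W_0$ holds the directions in which the density ratio changes. Each later round adds the directions that the pre-trained model couples to those already found.

**Lemma 6.3 (Dimension).** *With $\mathrm{poly}(rD/(\delta\eta))$ draws, all these estimates have the required accuracy with probability at least $0.99$. In that case, $\dim W_j\le(6/(\delta^2\eta))^{j+1}$.*

The true shift may move directions outside every $W_j$. To see why they can be discarded, suppose that in coordinates $(w,s)$,

$$\log q=H_1(w)+H_3(s),\qquad\log p=H_2(w)+H_3(s).$$

Given $w$, choose $s$ so that $U(w,s)=(w',s)$. Then $H_3$ cancels from $p\circ U=q$, leaving $H_2(w')=H_1(w)$. Thus $w\mapsto w'$ is a valid shift on its own. The next two lemmas make this argument robust, including when the equation for $s$ is nearly singular.

**Lemma 6.4 (Feedback).** *Let $S=\operatorname{range}(U-I)$. There are an index $0\le j\le r$, a subspace $F\perp W_{j+1}$ with $\dim F\le r$, a matrix $T$ with range in $F$, and an orthogonal $U_1=I+\Delta_1$ such that, with $\tau=\tau_{j+1}$:*

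1. *$U(x+Tx)=U_1x+Tx$ for all $x$;*
2. *$T=TP_S$, $\|T\|\le4/\tau^2$ and $\Delta_1=P_S\Delta_1P_S$;*
3. *$\|P_{W_j^\perp}\Delta_1\|\le20\tau^3$.*

**Lemma 6.5 (Cancellation).** *If (3) holds, then $\mathrm{TV}(q_\delta^{U_1A_s},p_\delta)\le3\epsilon$.*

It remains to search inside $W_r$. Take a $(\tau_{r+1}/r)$-net of its unit sphere. For each product $\hat U$ of at most $r$ reflections with normals in the net, estimate

$$\mathrm{err}(\hat U)=\mathbb E_{x\sim q_\delta}\big(1-\hat p_\delta(\hat Ux)/q_\delta(x)\big)_+$$

to accuracy $\epsilon$. Return $\hat V=\hat UA_s$ for the smallest estimate.

**Theorem 6.6 (Extraction).** *Under Assumptions 3.1–3.3, given an input as above, this procedure satisfies $\mathrm{TV}(q_\delta^{\hat V},p_\delta)\le8\epsilon$ with probability at least $0.98$. It uses no target data and $C(r,\delta,\epsilon)D^{C}$ evaluations and operations.*

Combining the stages gives our main result. The proofs are in Appendix C.

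**Theorem 6.7 (Polynomial-time fine-tuning).** *Fix $r,\delta,\epsilon$, and assume Assumptions 3.1–3.3. With probability at least $0.9$, the two stages, run at suitable accuracies, return $\hat V$ with orthonormal columns such that*

$$\operatorname{rank}(\hat V-A_s)\le r,\qquad\mathcal L_{\rm SM}^{\rm few}(\hat V)\le\epsilon,\qquad\mathrm{TV}(q_\delta^{\hat V},p_\delta)\le\epsilon .$$

*They take at most $C_1\log D$ steps of (1), and use at most $C_1D^{C_2}$ target samples and operations. Here $C_1$ depends only on $(r,\delta,\epsilon)$, and $C_2=(r/(\delta\epsilon))^{O(6^r)}$.*

### 6.3 Discussion

**Imperfect Pretraining.** Suppose the model is exact for a slightly wrong sub-Gaussian latent, as when $\hat\mu\ne\mu^*$ in [WA]. Theorem 6.2 then loses $C\sqrt{\epsilon_{\rm pre}}$, with no dimension factor. If $\epsilon_{\rm pre}\le c\eta^2$, running it at accuracy $\eta/2$ gives a valid input for extraction. The final total variation error is at most $8\epsilon+\epsilon_{\rm pre}$.

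**Ground-truth Parameters.** We do not claim that $\hat V$ is close to $A_{ta}$. Under our assumptions $A_{ta}$ need not be identifiable, as the standard Gaussian latent shows.

**Few Steps and Few Samples.** The number of steps is logarithmic in $D$, but each step is expensive and the sample size is large. For SQ algorithms, Theorem 5.2 shows that the large sample size is unavoidable, even with perfect pretraining.

## 7 Conclusion

With an exact pre-trained model, the cost of low-rank fine-tuning is bounded in terms of the dimension, rank, noise level and accuracy, uniformly over sub-Gaussian latents. The optimization becomes convex after a lift, and its solution can be compressed back into a low-rank decoder update.

**Future Work and Limitation.** The algorithm uses exact high-order derivatives of the score and is not practical as stated. We do not treat networks that are only accurate in $L^2$. Our exponent is optimal for the reweighted output, but we do not know whether a rank-$r$ decoder can be found at cost $D^{O(k_*)}$. Extraction for non-orthonormal decoders is also open.

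# Appendix

## A The Proofs of the Lower Bounds

We use the Minkowski–Hlawka theorem: for all $m$ and $\mu>0$, some lattice in $\mathbb R^m$ has minimum distance at least $\mu$ and covolume at most the volume of a ball of radius $\mu$. That volume is at most $(2\pi e\mu^2/m)^{m/2}$.

**Proof of Proposition 4.1.** Take such a lattice $\Lambda\subset\mathbb R^d$ with $\mu^2=d/(2\pi e)$, so its covolume is at most one. Let $\nu(y)\propto e^{-\|y\|^2/2}$ on $\Lambda$. By Poisson summation, $\sum_ye^{-\|y-\theta\|^2/2}$ is largest at $\theta=0$, where it is at least $(2\pi)^{d/2}$. Hence $\mathbb E_\nu e^{\langle\theta,y\rangle}\le e^{\|\theta\|^2/2}$, and every atom has mass at most $2^{-d}$.

For each pair $\pm y\neq0$, move its mass to one of its two points, chosen by an independent fair coin. The resulting latent is at most $2\nu$, so it satisfies Assumption 3.2.

Given the samples, the signs of unseen pairs remain uniform. These pairs have mass at least $1-(2n+1)2^{-d}\ge1/2$. Thus any estimate of the latent has expected total variation error at least $1/4$.

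Rounding $z+B_\delta$ to $\Lambda$ returns $z$ except with probability at most $4d\delta/\mu^2\le0.1$. So any estimate of $p_\delta$ has expected error at least $0.15$. ∎

**Proof of Lemma 5.1.** If $r\le\log(1/\epsilon)$, take $m=1$, $\mu^2=\log(1/\epsilon)/(2\delta)$ and $\Lambda=\mu\mathbb Z$. Otherwise take $m=r$, $\mu^2=r/(3000\delta)$ and a Minkowski–Hlawka lattice $\Lambda$. For small $\delta$, we have $\mu^2\ge32m$ and $k:=\lfloor\mu^2/32\rfloor\ge ck_*$.

By a volume bound, at most $(2j+3)^m$ lattice points have norm at most $(j+1)\mu$. Therefore

$$\sum_{\omega\in\Lambda\setminus0}e^{-\|\omega\|^2/4}\le\sum_{j\ge1}(2j+3)^me^{-j^2\mu^2/4}\le e^{-\mu^2/8}.\tag{4}$$

Let $h_0(x)=\sum_{\omega\in\Lambda}e^{-\delta\|\omega\|^2/2}\cos\langle\omega,x\rangle$. By Poisson summation, this is the density of $\mathcal N(0,\delta I)$ on the torus $\mathbb T=\mathbb R^m/2\pi\Lambda^*$, relative to the uniform law. In particular, $h_0\ge0$.

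*Matching moments.* The Hermite expansion gives

$$\|\Pi_ke^{i\langle\omega,\cdot\rangle}\|_2^2=\Pr[\mathrm{Poisson}(\|\omega\|^2)\le k]\le2^ke^{-\|\omega\|^2/2}.$$

For a polynomial $P$ of degree at most $k$, Gaussian hypercontractivity gives $\|P\|_2\le3^k\|P\|_1$. With (4),

$$|\langle h_0-1,P\rangle|\le(3\sqrt2)^ke^{-\mu^2/8}\|P\|_1\le e^{-\mu^2/16}\|P\|_1 .$$

By Hahn–Banach, some $u$ with $\|u\|_\infty\le e^{-\mu^2/16}$ has $\Pi_k(h_0-1-u)=0$. Then $h=(h_0+1-u)/2$ is a bounded density satisfying claim 2.

*Tails.* We have $|\mathbb E_\gamma e^{\langle\theta,x\rangle}\cos\langle\omega,x\rangle|\le e^{\|\theta\|^2/2-\|\omega\|^2/2}$. Claim 1 follows from (4) and $1-u\le2$.

*Distance.* By (4), the image of $\gamma$ on $\mathbb T$ has density within $e^{-\mu^2/8}$ of one. Projecting to $\mathbb T$ shows that the distance in claim 3 is at least

$$\tfrac12\mathrm{TV}_{\mathbb T}\big(\mathcal N(0,2\delta I),\mathrm{Unif}\big)-2e^{-\mu^2/16}.$$

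In the first case, testing with $\cos\mu x$ gives $\mathrm{TV}_{\mathbb T}\ge e^{-\delta\mu^2}/2=\sqrt\epsilon/2$. In the second, the ball of radius $5\sqrt{r\delta}$ has Gaussian mass at least $23/25$. Its image has uniform mass at most $(5e/\sqrt{3000})^r\le1/4$, so $\mathrm{TV}_{\mathbb T}\ge1/2$. Claim 3 follows for small $\delta,\epsilon$. ∎

**Proof of Theorem 5.2.** Take the latent $h(z_1,\dots,z_m)\gamma$ on $\mathbb R^D$. For $Q\in\mathbb R^{D\times m}$ with orthonormal columns, put $h_Q(x)=h(Q^\top x)$. By Fact 3.4, $h_Q\gamma$ is an admissible target.

Let $Q,Q'$ be independent and uniform. Hermite tensors of degree $j$ pair through $(Q^\top Q')^{\otimes j}$, so

$$|\langle h_Q-1,h_{Q'}-1\rangle|\le\|Q^\top Q'\|^{k+1}\|h-1\|_2^2 .$$

Concentration on the sphere, applied to each entry, gives $\Pr[\|Q^\top Q'\|>D^{-1/4}]\le2m^2e^{-\sqrt D/(2m^2)}$.

Fix a query $\phi$ and put $\tau=D^{-(k+1)/10}$. Let $\mathcal B$ be the event $\langle h_Q-1,\phi\rangle>\tau$, and let $\alpha$ be its probability. By Cauchy–Schwarz,

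$$\alpha^2\tau^2\le\|\mathbb E[1_{\mathcal B}(h_Q-1)]\|_2^2\le\|h-1\|_2^2\Big(\alpha^2D^{-(k+1)/4}+2m^2e^{-\sqrt D/(2m^2)}\Big).$$

For large $D$, this gives $\alpha\le e^{-\sqrt D/(5m^2)}$. The same holds for $-\phi$. Hence, with probability $1-o(1)$, the oracle can answer $\exp(D^{1/3})$ successive queries by $\mathbb E_\gamma\phi$. The output of that run is independent of $Q$.

Let $\mathcal A\subset\mathbb R^m$ witness claim 3, and let $\phi_Q(x)=\Pr[Q^\top(x+B_\delta)\in\mathcal A]$. Then

$$\langle h_Q-1,\phi_Q\rangle\ge3\epsilon,\qquad|\langle h_{Q'}-1,\phi_Q\rangle|\le\|Q^\top Q'\|\,\|h-1\|_2 .$$

So two independent targets are more than $2\epsilon$ apart at time $\delta$, with probability $1-o(1)$. A fixed output is therefore $\epsilon$-close to the target with probability $o(1)$, uniformly over outputs. ∎

## B The Proofs for the Convex Stage

Write $e^{\|P_Sx_0\|^2/4}=\mathbb E_{g\sim\gamma}e^{\langle P_Sg,x_0\rangle/\sqrt2}$. Assumption 3.2 then gives, for every subspace $S$ and unit vector $u$,

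$$\mathbb Ee^{\|P_Sx_0\|^2/4}\le2^{1+\dim S/2},\qquad\mathbb E\|P_Sx_0\|^2\le5\dim S,\qquad\mathbb E\langle u,x_0\rangle^{2j}\le3\cdot4^jj!.\tag{5}$$

**Proof of Lemma 6.1.** Let $\Delta=(A_{ta}-A_s)A_s^\top$, with range $S$ and row space $S'$. Put $\Omega^2=r+2\log(4/\beta)$, so that $k\ge128\Omega^2/t_0$.

For functions of $P_S\xi$, multiplying by the square root of the Gaussian density and taking the Fourier transform is a unitary map onto $L^2(S,d\omega)$. It sends $\psi(x_0,\cdot)$ to $e^{-i\langle\omega,v\rangle}\varphi(\omega)$, where $\varphi^2$ is the density of $\mathcal N(0,I_S/4)$. Let $\tilde\psi$ be the preimage of

$$1_{\|\omega\|\le\Omega}\sum_{j<k}\frac{(-i\langle\omega,v\rangle)^j}{j!}\,\varphi(\omega).$$

It is real and polynomial in $x_0$. Since $|\langle\omega,v\rangle|^k/k!$ bounds the Taylor remainder, (5) gives

$$\|\psi-\tilde\psi\|_2^2\le2^{r/2}e^{-\Omega^2}+\frac{3(16\Omega^2/t_0)^k}{k!}\le\frac{\beta^2}{16}+3e^{-k}\le\frac{\beta^2}8 .$$

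For fixed $x_0$, the squared norms of the Hermite components of $\psi$ form the Poisson distribution with mean $\|v\|^2/4\le\|P_{S'}x_0\|^2/t_0$. By (5), this mean exceeds $k/16$ with probability at most $\beta^2/16$. Otherwise, the Poisson tail beyond $k$ is at most $e^{-k/2}\le\beta^2/16$. Thus $\|\psi-\Pi_k\psi\|_2^2\le\beta^2/8$, where $\Pi_k$ acts on $\xi$.

It follows that $a^\top b:=\Pi_k\tilde\psi$ is within $\beta$ of $\psi$. For $\|\omega\|\le\Omega$, expanding $\langle\omega,v\rangle^j$ in $x_0$ gives $D^j$ terms with coefficients at most $k^j$. So $\|a\|\le\sum_{j<k}(Dk)^j/j!\le(eD)^k$. ∎

**Proof of Theorem 6.2.**

*Cost.* By (5) and hypercontractivity, $\mathbb E\|b\|^4\le(kD)^{O(k)}$. By Chebyshev's inequality, $(kD)^{O(k)}$ draws give, with probability at least $0.99$,

$$\mathbb E[bb^\top]+\lambda I\preceq\Sigma\preceq\mathbb E[bb^\top]+3\lambda I.$$

The left inequality shows that every $p_t^M$ has mass at most one.

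Given $(x_0,x_t)$, the vector $\xi$ is Gaussian with mean $\sqrt{t_0}(x_t-x_0)/t$ and covariance $(1-t_0/t)I$. So $\Phi_t$ reduces to posterior moments of $x_0$ of order at most $4k$. Differentiating under the integral gives

$$\mathbb E[x_0^\alpha\mid x_t=x]=t^{|\alpha|}\,\frac{\partial^\alpha\big(q_t(x)e^{\|x\|^2/2t}\big)}{q_t(x)e^{\|x\|^2/2t}} .$$

Hence $\Phi_t$ and its gradient cost $(kD)^{O(k)}$ calls and operations.

*Approximation.* Take $a$ from Lemma 6.1. Put $Z=a^\top\Sigma a$ and $M^\circ=\Sigma^{1/2}aa^\top\Sigma^{1/2}/Z$. This matrix corresponds to the weight $w/Z$, where $w=(a^\top b)^2+\lambda\|a\|^2$.

We have $\|(a^\top b)^2-\psi^2\|_1\le3\beta$ and $\lambda\|a\|^2\le\beta$. Hence $\|w-\psi^2\|_1\le4\beta$, $|Z-1|\le6\beta$ and $\mathbb Ew\le Z$. So $p^\circ:=p^{M^\circ}_{t_0}$ satisfies

$$\|p^\circ-q_{t_0}^{A_{ta}}\|_1\le\|w/Z-\psi^2\|_1\le10\beta.\tag{6}$$

*Optimization.* Theorem 1 of Lin et al. (2021) states that, for positive semidefinite data matrices with trivial common kernel, the average of $K$ iterates of (1) satisfies $\mathcal J(\hat M)-\min_{\mathcal D}\mathcal J\le(\log N)/K$. Our matrices are positive definite.

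Let $u=\hat p_{t_0}/p^\circ$ and $\phi(u)=\min\{1,\log\frac{1+u}{2u}\}\in[-1,1]$. Comparing $\hat M$ with $(\hat M+M^\circ)/2$ gives $\frac1n\sum_i\phi(u(y_i))\le\beta$.

*Estimation.* As $M$ varies, the superlevel sets of $\phi(p^M_{t_0}/p^\circ)$ are homogeneous halfspaces in $\Phi_{t_0}(x)$, or are trivial. Their VC dimension is $O(N^2)$. By the VC inequality and integration over levels, the uniform deviation is at most $CN/\sqrt n\le\beta$ with probability at least $0.99$. With (6),

$$\int\phi(u)\,p^\circ\le12\beta+2\epsilon_{\rm pre}.$$

The function $\log\frac{1+u}{2u}$ is convex, has slope $-1/2$ at $1$, and has second derivative at least $3/4$ on $(0,1]$. Therefore

$$\phi(u)\ge\tfrac12(1-u)+\tfrac38(1-u)_+^2 ,$$

where the cap at $1$ is harmless because the right side is at most $7/8$.

Also $\int(1-u)p^\circ=\int p^\circ-\int\hat p_{t_0}\ge-10\beta$. It follows that $\int(1-u)_+^2p^\circ\le C(\beta+\epsilon_{\rm pre})$. By Cauchy–Schwarz,

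$$\|p^\circ-\hat p_{t_0}\|_1=2\int(1-u)_+p^\circ-\int(1-u)p^\circ\le C\sqrt{\beta+\epsilon_{\rm pre}} .$$

Together with (6), this proves the claim at $t_0$. Gaussian convolution contracts $L^1$, so it holds at all later times. ∎

**The SQ version.** Restrict $M$ to $(1-\beta)\mathcal D+\beta I/N$. This adds at most $2\beta$ to (6) and bounds each entry of the per-sample gradient by $N/\beta$. Projected gradient descent then minimizes the population objective to accuracy $\beta$, using $\mathrm{poly}(N/\beta)$ queries of tolerance $1/\mathrm{poly}(N/\beta)$. The last part of the proof applies without the VC step.

## C The Proofs for the Extraction Stage

**Proof of Lemma 6.3.** For $t\in[\delta/2,\delta]$ and a unit vector $w$,

$$\ell_t(x_t)=\mathbb E[\ell_{t_0}(x_{t_0})\mid x_t],\qquad\langle w,\nabla H_t(x_t)\rangle=-\tfrac2\delta\,\mathbb E[\langle w,B_{\delta/2}\rangle\mid x_t].$$

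Both are martingales along the reverse process. By Itô's formula, their quadratic variations grow at rates $\|\nabla\ell_t\|^2$ and $\|\nabla^2H_tw\|^2$.

The nonnegative process $\log(1+\ell_t)$ starts at $t=\delta$ with mean at most $\log2$ and has drift $-\|\nabla G_t\|^2/2$. The second martingale has second moment at most $2/\delta$. After localization,

$$\int_{\delta/2}^\delta\mathbb E\|\nabla G_t\|^2dt\le2\log2,\qquad\int_{\delta/2}^\delta\mathbb E\|\nabla^2H_tw\|^2dt\le\frac2\delta .$$

So $\operatorname{tr}\Gamma_0\le3/\delta$ and $\operatorname{tr}\Gamma_{j+1}\le4\dim W_j/\delta^2$. Round $j$ adds at most $1+\operatorname{tr}\Gamma_j/\eta$ directions, which gives the dimension bound.

For the sample size, note that $\nabla G_t=\nabla\log(\hat p_t+q_t)-\nabla H_t$. Both terms are scores of Gaussian convolutions with variance at least $\delta/4$. Tweedie's formula, Jensen's inequality and $q_t\le\hat p_t+q_t$ give $\bar{\mathbb E}\|\nabla G_t\|^4\le CD^2/\delta^2$.

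Similarly, $\nabla^2H_t=(\operatorname{Cov}(B_t/\sqrt t\mid x_t)-I)/t$ gives $\bar{\mathbb E}\|\nabla^2H_t\|_F^4\le CD^4/\delta^4$. Chebyshev's inequality and a union bound over rounds finish the proof. ∎

**Proof of Lemma 6.4.** Put $\Delta=U-I$, so that $\Delta=P_S\Delta P_S$. Let $n_j$ count the singular values of $\Delta P_{W_j^\perp}$ above $\tau_j$. Then $r\ge n_0\ge\dots\ge n_{r+1}\ge0$, so $n_j=n_{j+1}$ for some $j\le r$.

Let $F\subset W_{j+1}^\perp$ be spanned by the top $n_{j+1}$ right singular vectors of $\Delta P_{W_{j+1}^\perp}$. Since $U$ is orthogonal, every $f\in F$ satisfies

$$-\langle f,\Delta f\rangle=\|\Delta f\|^2/2\ge\tau^2\|f\|^2/2 .$$

So $\Delta_F=P_F\Delta|_F$ has an inverse of norm at most $2/\tau^2$. Define

$$T=-\Delta_F^{-1}P_F\Delta,\qquad\Delta_1=\Delta(I+T)=(I-\Delta\Delta_F^{-1}P_F)\Delta,$$

with $T=0$ if $F=\{0\}$. Claims 1 and 2 follow directly.

Since $P_F\Delta_1=0$, we have $\langle U_1x,Tx\rangle=\langle x,Tx\rangle$. Taking norms in claim 1 gives $\|U_1x\|=\|x\|$, so $U_1$ is orthogonal.

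For claim 3, note that $T=-I$ on $F$, so $\Delta_1F=0$. Let $v\in W_j^\perp\cap F^\perp$ be a unit vector. The space $F\oplus\mathbb Rv\subset W_j^\perp$ has dimension $n_j+1$. It therefore contains a unit vector $\alpha v+f$ with $\|\Delta(\alpha v+f)\|\le\tau_j=\tau^6$.

Then $\tau(1-|\alpha|)\le\|\Delta f\|\le\tau^6+2|\alpha|$, which gives $|\alpha|\ge\tau/4$. Also,

$$|\alpha|\,\|\Delta_1v\|=\|\Delta_1(\alpha v+f)\|\le(1+4/\tau^2)\tau^6\le5\tau^4 .$$

Hence $\|\Delta_1P_{W_j^\perp}\|\le20\tau^3$. Claim 3 follows because $\Delta_1^\top=-U_1^\top\Delta_1$. ∎

The next lemma controls $H_t$ on a low-dimensional slice, with no dependence on $D$.

**Lemma C.1 (Regularity on a slice).** *Let $t\in[\delta/2,\delta]$, let $E$ be a subspace, and put*

$$Y(x)=\log\mathbb E\big[e^{\|P_EB_t\|^2/(4t)}\mid x_t=x\big].$$

*Then $Y\ge0$, $\mathbb E_{q_t}e^Y=2^{\dim E/2}$, and*

$$|H_t(x+u)-H_t(x)|\le Y(x)+\frac{3\|u\|^2}{2t}\qquad(u\in E).$$

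*If $Y(x)\le\rho^2$, then $H_t(x+\cdot)$ is $(22\rho/\delta)$-Lipschitz on the ball of radius $\rho$ in $E$.*

**Proof.** The moment identity is a Gaussian integral. The function

$$\chi(u)=H_t(x+u)-H_t(x)+\frac{\|u\|^2}{2t}=\log\mathbb E[e^{-\langle u,B_t\rangle/t}\mid x_t=x]$$

is convex and vanishes at zero. Young's inequality gives $\chi(u)\le Y+\|u\|^2/t$. Since $\chi(u)\ge-\chi(-u)$, the same bound holds for $|\chi(u)|$.

If $Y\le\rho^2$, then $|\chi|\le5\rho^2/t$ on the ball of radius $2\rho$. By convexity, $\chi$ is $(10\rho/t)$-Lipschitz on the ball of radius $\rho$. The quadratic term adds $\rho/t$. ∎

**Proof of Lemma 6.5.** Since $F\perp W_{j+1}\supset W_0$, (3) gives $\operatorname{tr}(P_F\Gamma_0)+\operatorname{tr}(P_F\Gamma_{j+1})\le4r\eta$. So some $t\in[\delta/2,\delta]$ satisfies

$$\mathbb E_{q_t}\|P_F\nabla G_t\|^2+\mathbb E_{q_t}\|P_F\nabla^2H_tP_{W_j}\|_F^2\le4r\eta.\tag{7}$$

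Fix this $t$. Write $H=H_t$ and $g(x)=\log(p_t/q_t)(x)=H(U^\top x)-H(x)$.

*Step 1: an exact identity.* Define

$$\Theta(x,w,s)=\big[g(x+w+s)-g(x+w)\big]+\big[H(x+w+s)-H(x+s)-H(x+w)+H(x)\big].$$

Take $x\sim q_t$, $w=\Delta_1x$ and $s=Tx$. By Lemma 6.4, $x+w+s=U(x+s)$, so $\log p_t(x+w+s)=H(x+s)$. All terms containing $s$ cancel, and

$$\Theta(x,w,s)=\log\frac{q_t(x)}{p_t(U_1x)}.\tag{8}$$

*Step 2: a good event.* Let $E=S+F+P_{W_j}S$. It is invariant under $U$ and has dimension at most $3r$. Set

$$R^2=8r/\epsilon,\qquad\rho=10R/\tau^2,\qquad\kappa=\tau^3R,\qquad L=22\rho/\delta .$$

Let $\mathcal G=\{x:\|P_Sx\|\le R,\ Y(x)\le R^2\}$. By (5), $\mathbb E\|P_Sx\|^2\le6r$, and by Lemma C.1, $\mathbb EY\le2r$. Thus $q_t(\mathcal G^c)\le\epsilon$.

For $x\in\mathcal G$, the function $H(x+\cdot)$ is $L$-Lipschitz on the $\rho$-ball of $E$. For $u\in E$, the vector $U^\top(x+u)-x$ lies in $E$ and has norm at most $2R+\|u\|$. Hence, on the ball of radius $\rho-2R$, the function $g(x+\cdot)$ is $2L$-Lipschitz and bounded in absolute value by $2L\rho$.

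Let $\bar w=P_{W_j}w$. Let $y=x+\zeta$, where $\zeta$ is independent and uniform in the $\kappa$-ball of $E$. On $\mathcal G$,

$$\|w\|\le2R,\qquad\|s\|\le4R/\tau^2,\qquad\|w-\bar w\|\le20\kappa .$$

So all offsets from $x$ used below lie in $E$ and have norm at most $\rho-2R$. By the choice of $\tau_{r+1}$,

$$|\Theta(x,w,s)-\Theta(y,\bar w,s)|\le CL\kappa\le CR^2\tau/\delta\le\epsilon.\tag{9}$$

*Step 3: change of measure.* Fix $\alpha,\alpha'\in[0,1]$ and $x\in\mathcal G$. The offset $\zeta+\alpha\bar w+\alpha's$ is uniform on a $\kappa$-ball inside the $\rho$-ball of $E$. For $u$ in the larger ball, $q_t(x)\le e^{L\rho}q_t(x+u)$. By Fubini's theorem, every $f\ge0$ satisfies

$$\mathbb E\big[1_{\mathcal G}(x)f(y+\alpha\bar w+\alpha's)\big]\le\Xi\,\mathbb E_{q_t}f,\qquad\Xi=(\rho/\kappa)^{3r}e^{L\rho}.\tag{10}$$

*Step 4: the two brackets.* The second bracket of $\Theta(y,\bar w,s)$ equals

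$$\int_0^1\!\!\int_0^1s^\top\nabla^2H(y+\alpha\bar w+\alpha's)\,\bar w\,d\alpha\,d\alpha' .$$

Here $s\in F$ and $\bar w\in W_j$. By (7) and (10), its absolute value, restricted to $\mathcal G$, has expectation at most $\rho^2\Xi\sqrt{4r\eta}$.

For the first bracket, let $G^*=\log(1+e^g)$. Since $\log(1+\cdot)$ is $1$-Lipschitz on $[0,\infty)$,

$$\mathbb E_{q_t}|G^*-G_t|\le\|p_t-\hat p_t\|_1\le\eta .$$

Apply (10) to $|G^*-G_t|$ at the two endpoints, and to $\|P_F\nabla G_t\|$ along the segment. This gives

$$\mathbb E\big[1_{\mathcal G}|G^*(y+\bar w+s)-G^*(y+\bar w)|\big]\le\Xi\big(2\eta+\rho\sqrt{4r\eta}\big).$$

On $|g|\le2L\rho$, the derivative of $\log(1+e^g)$ is at least $e^{-2L\rho}/2$. Combining the two brackets,

$$\mathbb E\big[1_{\mathcal G}|\Theta(y,\bar w,s)|\big]\le C\rho^2\,\Xi\,e^{2L\rho}\sqrt{r\eta}\le\epsilon.\tag{11}$$

For the last inequality, $\tau\ge\tau_{r+1}^{6^r}$ implies that the logarithm of the factor multiplying $\sqrt\eta$ is at most $(r/(\delta\epsilon))^{O(6^r)}$. It suffices to take $C$ in (2) large enough.

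By (8), (9) and (11),

$$\mathrm{TV}(q_t^{U_1A_s},p_t)=\mathbb E\big(1-e^{-\Theta(x,w,s)}\big)_+\le3\epsilon .$$

Adding noise up to time $\delta$ cannot increase this distance. ∎

**Proof of Theorem 6.6.** We first move $U_1$ into $W_j$. Put $\theta=20\tau^3$. Let $S_1$ be spanned by the eigenvectors of $\Delta_1^\top\Delta_1$ with eigenvalue above $\theta$. This subspace is invariant under $U_1$, and $\Delta_1|_{S_1}$ has an inverse of norm at most $\theta^{-1/2}$. Claim 3 of Lemma 6.4 gives $\|P_{W_j^\perp}P_{S_1}\|\le\sqrt\theta$.

Let the columns of $J$ be an orthonormal basis of $S_1$. Let $J'$ be the polar factor of $P_{W_j}J$, so $\|J'-J\|\le2\sqrt\theta$. The matrix

$$U_2=I+J'(J^\top\Delta_1J)J'^\top$$

is orthogonal and satisfies $\|U_2-U_1\|\le9\sqrt\theta$. The range of $U_2-I$ lies in $W_j\subset W_r$ and has dimension at most $r$.

Factor $U_2$ by Fact 3.4 and round its normals to the net. This gives a candidate $U_3$ with $\|U_3-U_1\|\le C\tau_{r+1}$ and $\operatorname{rank}(U_3-U_1)\le2r$. Conditioning on $x_0$ and using (5),

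$$\mathrm{TV}(q_\delta^{U_3A_s},q_\delta^{U_1A_s})\le\frac{\mathbb E\|(U_3-U_1)x_0\|}{2\sqrt\delta}\le C\tau_{r+1}\sqrt{r/\delta}\le\epsilon .$$

By Lemma 6.5, this candidate is within $4\epsilon$ of the target.

For every candidate, $\mathrm{err}(\hat U)=\int(q_\delta^{\hat UA_s}-\hat p_\delta)_+$ is within $\eta$ of $\mathrm{TV}(q_\delta^{\hat UA_s},p_\delta)$. It is the mean of a computable variable in $[0,1]$. By Lemma 6.3, the number of candidates is bounded in terms of $(r,\delta,\epsilon)$. By Hoeffding's inequality, a number of draws independent of $D$ makes all estimates $\epsilon$-accurate with probability at least $0.99$. The selected candidate has error at most $4\epsilon+2\epsilon+2\eta\le8\epsilon$. ∎

**Proof of Theorem 6.7.** Let $\epsilon'=c(\epsilon\delta/r)^3$, and define $\eta$ by (2) at accuracy $\epsilon'$. Apply Theorem 6.2 at accuracy $\eta$, and then Theorem 6.6 at accuracy $\epsilon'$. This has the stated cost. With probability at least $0.9$, the output satisfies

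$$\nu:=\mathrm{TV}(q_\delta^{\hat V},p_\delta)\le8\epsilon'\le\epsilon .$$

Since $\hat U$ is a product of at most $r$ reflections, $\hat V$ has orthonormal columns and $\operatorname{rank}(\hat V-A_s)\le r$.

It remains to bound the loss. Under $p_\delta$, the variable $X=\log(p_\delta/q_\delta^{\hat V})$ is distributed as $H_\delta(x)-H_\delta(\hat U^\top Ux)$ with $x\sim q_\delta$. Apply Lemma C.1 with $E=\operatorname{range}(\hat U^\top U-I)$, which has dimension at most $2r$. It gives $|X|\le Y+6\|P_Ex\|^2/\delta$. By (5), $\|X\|_2\le Cr/\delta$.

For $0<\alpha\le1$, we have $p_\delta(X>\alpha)\le\nu/(1-e^{-\alpha})\le2\nu/\alpha$. The case $\nu=0$ is trivial. Otherwise, Cauchy–Schwarz with $\alpha=\nu^{1/3}$ gives

$$\mathrm{KL}(p_\delta\|q_\delta^{\hat V})\le\alpha+\|X\|_2\sqrt{2\nu/\alpha}\le C\frac r\delta\,\nu^{1/3}\le\frac\epsilon2 .$$

The relative de Bruijn identity (Lyu, 2009) states that

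$$\frac d{dt}\mathrm{KL}(p_t\|q_t^{\hat V})=-\frac12\,\mathbb E_{p_t}\|\nabla\log p_t-s_{\hat V}\|^2 .$$

Integrating from $\delta$ gives $\mathcal L^{\rm few}_{\rm SM}(\hat V)\le2\,\mathrm{KL}(p_\delta\|q_\delta^{\hat V})\le\epsilon$. ∎
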